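# Divergence Function, Convex Representation, and Minimal Dimension

Claude

*Autonomous unpublished manuscript*

A smooth function $\Phi$ on $\mathbf R^N$ with positive definite Hessian and an embedding $\rho$ of an $n$-dimensional manifold $M$ into $\mathbf R^N$ define the divergence functions

$$\mathcal D^{(\alpha)}_{\Phi,\rho}(x,y)=\frac{4}{1-\alpha^2}\left(\frac{1-\alpha}{2}\Phi(\rho(x))+\frac{1+\alpha}{2}\Phi(\rho(y))-\Phi\Big(\frac{1-\alpha}{2}\rho(x)+\frac{1+\alpha}{2}\rho(y)\Big)\right).$$

By a result of Zhang (2004), they induce on $M$ one Riemannian metric and a family of dual $\alpha$-connections. We determine how large $N$ must be for every statistical manifold to arise in this way. For real analytic structures near a point, the answer is exactly $N=\lceil\frac12\binom{n+3}{3}\rceil-1$. This is the counterpart of the Janet-Cartan theorem for embeddings into dually flat spaces. For smooth structures on an arbitrary manifold, compact or not, a global representation exists with $N=n^3/12+O(n^2)$, and the coefficient $1/12$ cannot be lowered. Both dimensions are asymptotically half of the lower bound that applies when $\Phi$ is fixed in advance.

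## 1 Introduction

Much of information geometry passes from a divergence function to a geometry. If $D(x,y)$ vanishes to first order on the diagonal of $M\times M$, the relations of Eguchi (1983),

$$g_{ij}=-\partial_{x_i}\partial_{y_j}D,\qquad \Gamma_{ij,k}=-\partial_{x_i}\partial_{x_j}\partial_{y_k}D,\qquad \Gamma^*_{ij,k}=-\partial_{y_i}\partial_{y_j}\partial_{x_k}D\qquad (x=y),\tag{1.1}$$

define a symmetric tensor $g$ and, when $g$ is positive definite, two torsion-free connections that are dual with respect to $g$. Such a structure $\{M,g,\Gamma,\Gamma^*\}$ is a statistical manifold. It is specified by $g$ and the totally symmetric tensor $T_{ijk}=\Gamma^*_{ij,k}-\Gamma_{ij,k}$, which can be chosen independently (Lauritzen, 1987b). Its $\alpha$-connections are

$$\Gamma^{(\alpha)}=\frac{1+\alpha}{2}\Gamma+\frac{1-\alpha}{2}\Gamma^*=\Gamma^{LC}-\frac\alpha2T.$$

Zhang (2004) obtained a whole family of $\alpha$-connections from the inequality that defines convexity. For a smooth, strictly convex $\Phi$, put

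$$\mathcal D^{(\alpha)}_\Phi(\xi,\xi')=\frac4{1-\alpha^2}\left(\frac{1-\alpha}2\Phi(\xi)+\frac{1+\alpha}2\Phi(\xi')-\Phi\Big(\frac{1-\alpha}2\xi+\frac{1+\alpha}2\xi'\Big)\right),\tag{1.2}$$

with Bregman divergences as the limits at $\alpha=\pm1$. Propositions 1 and 2 of that article show that $\mathcal D^{(\alpha)}_\Phi$ is positive off the diagonal and induces

$$g_{ij}=\Phi_{ij},\qquad \Gamma^{(\alpha)}_{ij,k}=\frac{1-\alpha}2\Phi_{ijk},\qquad \Gamma^{*(\alpha)}_{ij,k}=\frac{1+\alpha}2\Phi_{ijk}.\tag{1.3}$$

These structures are special, since $\Gamma^{(\pm1)}$ are flat. Proposition 7 there obtains further structures by composing with a representation $\rho$ that takes values in a function space.

**1.1 Realization of Statistical Manifolds and Its Dimension.** Matumoto (1993) proved that every statistical manifold is induced by some divergence function. To ask for one of the form $\mathcal D^{(\alpha)}_\Phi(\rho(x),\rho(y))$, with $\rho$ finite-dimensional, is locally to ask for an embedding into a dually flat space, a problem raised by Amari (see Amari & Nagaoka, 2000).

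Lê (2005, 2007) embedded every compact statistical manifold into a finite probability simplex, so local embeddings exist in sufficiently high dimension. Her construction begins with a theorem of Gromov on cubic forms that already uses about $n^3/2$ coordinates. Marugame (2021) proved that local embeddability is equivalent to the existence of a pair of conjugate maps in the sense of Lauritzen (1987a), and also to the solvability of Gauss-Codazzi-Ricci equations. He obtained codimensions one and two for the special structures that have affine realizations (Kurose, 1994; Matsuzoe, 1998). These results leave open the least dimension that suffices for all structures. In Riemannian geometry, the corresponding number is $n(n+1)/2$ for local analytic embeddings (Janet, 1926; Cartan, 1927), and it is $n^2/2+O(n)$ for global smooth ones (Nash, 1956; Gromov, 1986).

The goal of this article is to prove the two corresponding statements for statistical manifolds. Put

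$$N_0(n)=\left\lceil\frac12\binom{n+3}3\right\rceil-1,\qquad N_1(n)=\left\lceil\frac12\binom{n+2}3\right\rceil+11n^2+28n+15.\tag{1.4}$$

Thus $N_0=1,4,9,17,27$ for $n=1,\dots,5$. Every real analytic statistical manifold is induced near each of its points by $\mathcal D^{(\alpha)}_\Phi$ in dimension $N_0(n)$ (proposition 5), and no smaller dimension has this property (proposition 2). Every smooth statistical manifold is induced globally in dimension $N_1(n)$, with $\rho$ a proper embedding and $\Phi$ convex on the whole space (proposition 7). Both numbers are $n^3/12+O(n^2)$.

The reason for the factor $\frac12$ in equation 1.4 is representational duality. Each coordinate of $\mathbf R^N$ supplies two functions on $M$: a component of $\rho$ and a component of the conjugate representation $\tau=\nabla\Phi\circ\rho$. The work lies in making both of them count.

## 2 Convex Representation of a Statistical Manifold

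In this section, we restate the problem as an equation for $\rho$ and $\tau$ (proposition 1) and derive the lower bound (proposition 2). We then collect the algebra that is common to the two existence proofs (proposition 3).

**2.1 Statistical Manifold Induced by $\mathcal D^{(\alpha)}_{\Phi,\rho}$.** Manifolds are smooth, second countable, without boundary, and of dimension $n\ge1$. Let $\Phi$ be smooth with positive definite Hessian on an open convex set $S\subseteq\mathbf R^N$, and let $\rho:M\to S$ be an immersion. We call $(\Phi,\rho)$ a *convex representation of dimension $N$* of $\{M,g,\Gamma,\Gamma^*\}$ if

$$\mathcal D^{(\alpha)}_{\Phi,\rho}(x,y)=\mathcal D^{(\alpha)}_\Phi(\rho(x),\rho(y))$$

induces $\{M,g,\Gamma^{(\alpha)},\Gamma^{(-\alpha)}\}$ for every $\alpha\in\mathbf R$. With $\tau=\nabla\Phi\circ\rho$, equation 1.3 and the chain rule give the induced structure as

$$g_{ij}=\langle\partial_i\rho,\partial_j\tau\rangle,\qquad \Gamma^{(\alpha)}_{ij,k}=\frac{1+\alpha}2\langle\partial_i\partial_j\rho,\partial_k\tau\rangle+\frac{1-\alpha}2\langle\partial_i\partial_j\tau,\partial_k\rho\rangle.\tag{2.1}$$

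It is therefore enough to check the definition at $\alpha=1$, where

$$\mathcal D^{(1)}_{\Phi,\rho}(x,y)=\Phi(\rho(x))-\Phi(\rho(y))-\langle\rho(x)-\rho(y),\tau(y)\rangle.\tag{2.2}$$

A smooth function on $M\times M$ will be called a *kernel*, and $f\otimes h$ denotes the kernel $f(x)h(y)$. In a chart we put $z=x-y$. We write $P\equiv P'$ if $P-P'=O(|z|^4)$ along the diagonal. The class of $P$ under $\equiv$ is the same thing as the section of the bundle of 3-jets that assigns to $y$ the 3-jet of $P(\cdot,y)$ at $y$.

By equation 1.1, a kernel $K$ that vanishes to first order on the diagonal induces $\{M,g,\Gamma,\Gamma^*\}$ if and only if

$$K\equiv\frac12\sum_{i,j}g_{ij}(y)z_iz_j+\frac16\sum_{i,j,k}(\partial_kg_{ij}+\Gamma_{ij,k})(y)\,z_iz_jz_k\tag{2.3}$$

in each chart. The last coefficient is totally symmetric, being $\frac12(\partial_ig_{jk}+\partial_jg_{ik}+\partial_kg_{ij}-T_{ijk})$. Since the induced structure does not depend on coordinates, these local classes agree on overlaps, and a partition of unity gives a global $K$.

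**Proposition 1.** *A neighborhood of $x_0\in M$ has a convex representation of dimension $N$ if and only if, near $x_0$, there are functions $\psi,\phi$ and $\mathbf R^N$-valued maps $\rho,\tau$ such that*

$$K(x,y)\equiv\psi(x)+\phi(y)-\langle\rho(x),\tau(y)\rangle.\tag{2.4}$$

*If these are real analytic, $\Phi$ can be taken real analytic.*

This is a restatement of theorem 2.2 of Marugame (2021). We include the argument in order to record analyticity.

**Proof.** Necessity is equation 2.2. Conversely, equation 2.4 implies

$$\psi+\phi=\langle\rho,\tau\rangle,\qquad d\psi=\langle\tau,d\rho\rangle,\qquad \langle\partial_i\rho,\partial_j\tau\rangle=g_{ij},\tag{2.5}$$

so $\rho$ is an immersion. Let $w$ range over the orthogonal complement of the image of $d\rho(x_0)$, and define, near $\rho(x_0)$,

$$\Phi(\rho(x)+w)=\psi(x)+\langle\tau(x),w\rangle+C|w|^2.$$

Then $\Phi\circ\rho=\psi$ and $\nabla\Phi\circ\rho=\tau$. Hence the Hessian of $\Phi$ at $\rho(x_0)$ restricts to $g$ on the image of $d\rho(x_0)$. The Hessian of $|w|^2$ there is positive semidefinite, with exactly this image as its null space. For large $C$, the Hessian of $\Phi$ is thus positive definite on a ball around $\rho(x_0)$. The right-hand sides of equations 2.2 and 2.4 now coincide. ◇

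**2.2 Lower Bound on the Dimension.** The following count of jets is of the kind familiar from isometric embeddings (Gromov, 1986). Amari and Armstrong (2014) used such a count for Hessian metrics.

**Proposition 2.** *Let $N<N_0(n)$. For all large $k$, the $k$-jets at $0\in\mathbf R^n$ of those pairs $(g,T)$ that have a smooth convex representation of dimension $N$ near $0$ form a set of measure zero. In particular, there is a polynomial pair $(g,T)$, with $g(0)$ positive definite, that has no such representation on any neighborhood of $0$.*

**Proof.** In a representation, some $n$ components of $\rho$ have independent differentials at $0$. There are finitely many choices of these, so fix one. The equation $d\psi=\langle\tau,d\rho\rangle$ expresses the corresponding $n$ components of $\tau$ through $\rho$, $\psi$, and the other components of $\tau$. These are $2N-n+1$ functions in all. By equation 2.1, the $k$-jet of $(g,T)$ is a smooth function of their $(k+3)$-jets. The domain and target of this map have dimensions

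$$(2N-n+1)\binom{n+k+3}{n}\qquad\text{and}\qquad\left(\binom{n+3}3-n-1\right)\binom{n+k}n.$$

The hypothesis says that $2N+2<\binom{n+3}3$. Hence the first number is smaller than the second for large $k$, and the image has measure zero. ◇

**Remark 2.2.1.** If $\Phi$ is prescribed in advance, as for the probability simplex, only the $N$ components of $\rho$ are free. The same count then requires $N\ge\binom{n+3}3-n-1$, which is $7$ for $n=2$ and asymptotically $2N_0(n)$. To reach $N_0(n)$, the convex function must be one of the unknowns.

**2.3 Pairs of Cubic Forms.** For any functions $\ell$ and $w$, expansion of $(\ell(x)-\ell(y))^4w(y)\equiv0$ gives

$$4\,\ell^3\otimes\ell w\equiv\ell^4\otimes w+6\,\ell^2\otimes\ell^2w-4\,\ell\otimes\ell^3w+1\otimes\ell^4w.\tag{2.6}$$

Take linear forms $\ell,\ell'$ and $w=\ell\ell'$. Then $\ell^3\otimes\ell^2\ell'$ is equivalent to a sum of products, each having a factor of degree at most two. On the other hand, a perturbation of the two factors of $\ell^3\otimes\ell^2\ell'$ will give control over two different cubic forms. The next proposition says that these can be used without waste.

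**Proposition 3.** *Let $\mathcal C$ be the space of cubic forms on $\mathbf R^n$.*

*i. Let $U$ be a proper subspace of $\mathcal C$. For all pairs of linear forms $(\ell,\ell')$ outside a proper algebraic subset, adjoining $\ell^3$ and $\ell^2\ell'$ to $U$ raises its dimension by $\min(2,\operatorname{codim}U)$.*

*ii. Let $d\ge n$ and $c=\lceil\frac12\binom{n+2}3\rceil+n(d-n)$. There are $c$ pairs $(\ell_a,\ell'_a)$ of linear forms on $\mathbf R^d$ such that the restrictions of $\ell_a^3$ and $\ell_a^2\ell_a'$ span the cubic forms on every $n$-dimensional subspace.*

**Proof.** Part i is a condition of maximal rank, so it suffices to find one pair. The cubes $\ell^3$, with $\ell$ in any nonempty open set, span $\mathcal C$. This settles codimension one. Suppose the codimension is larger and no pair works. Then the derivative $3\ell^2\ell'$ of $\ell\mapsto\ell^3$ is proportional to $\ell^3$ modulo $U$ wherever $\ell^3\notin U$. The line spanned by $\ell^3$ in $\mathcal C/U$ is then locally constant, which contradicts the spanning property.

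For part ii, first fix an $n$-dimensional subspace and adjoin the restricted pairs one at a time. Call a step bad if the earlier pairs do not yet span and the new pair falls short of the increase in part i. A tuple that fails to span has at least $n(d-n)+1$ bad steps. For fixed earlier pairs, the bad choices at a step lie in a proper algebraic subset. The failing tuples therefore form a semialgebraic set of codimension at least $n(d-n)+1$. The Grassmannian has dimension $n(d-n)$, so the tuples that fail on some subspace still have positive codimension. ◇

## 3 Local Representation in the Least Dimension

We now solve equation 2.4 with $N=N_0(n)$ for analytic data. The solution is a perturbation of an explicit polynomial model. We first show that the linearized equation can be solved, and the quadratic remainder estimated, in one and the same norm (proposition 4). The contraction principle then applies (proposition 5). All functions in this section are germs at the origin.

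**3.1 A Polynomial Model.** Put $m=n-1$ and $x'=(x_1,\dots,x_m)$. Below, $\ell$ and $\ell'$ denote linear forms in $x'$ alone. We choose pairs of polynomials $(f_a,h_a)$ on four levels:

- Level 0 is the pair $(f_0,h_0)=(1,1)$.
- Level 1 consists of $(x_i,x_i)$ for $1\le i\le n$.
- Level 2 consists of pairs $(\ell^2,\ell^2)$, where $\ell^2$ runs through a basis of the quadratic forms in $x'$.
- Level 3 consists of $(x_i^3,x_ix_n)$ for $1\le i\le m$, and of $\lceil\frac12(\binom{m+2}3-m)\rceil$ pairs $(\ell^3,\ell^2\ell')$. By proposition 3, part i, the latter can be chosen so that their members, together with the $x_i^3$, span the cubic forms in $x'$.

Since

$$2\left(1+n+\binom{m+1}2+m\right)+\binom{m+2}3-m=(m+2)^2+\binom{m+2}3=\binom{n+3}3,$$

the pairs are indexed by $a=0,\dots,N$ with $N=N_0(n)$. For a family of functions $W=(u_a,v_a)_{a=0}^N$, define

$$\mathcal L(W)=\sum_{a=0}^N(u_a\otimes h_a+f_a\otimes v_a).$$

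Let $P_j$ be the sum of $f_a\otimes h_a$ over level $j$. There are polynomial families $W_1,W_2,W_3$, *with $W_j$ zero on all levels $\ge j$*, such that

$$P_1+\mathcal L(W_1)=-\tfrac12|z|^2,\qquad P_2+\mathcal L(W_2)\equiv0,\qquad P_3+\mathcal L(W_3)\equiv0.\tag{3.1}$$

For $W_1$, take $u_0=v_0=-\frac12|x|^2$. For $W_2$, solve equation 2.6 with $w=1$ for $\ell^2\otimes\ell^2$; each remaining product has a factor $1$ or $\ell$. For $W_3$, use equation 2.6 with $w=x_n$ or $w=\ell\ell'$; the factors $w,\ell^2,\ell,1$ all lie in the span of the polynomials on levels 0 to 2.

**Example 3.1.1.** For $n=2$, the five pairs are $(1,1)$, $(x_1,x_1)$, $(x_2,x_2)$, $(x_1^2,x_1^2)$, and $(x_1^3,x_1x_2)$.

**3.2 Linearized Equation.** We use a majorant norm of the type classical in Cauchy-Kovalevskaya theory. For $0<\epsilon<1$, let $\mathcal A$ be the Banach space of real power series $u=\sum_\gamma u_\gamma x^\gamma$ with

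$$\|u\|=\sum_\gamma|u_\gamma|\,(1+|\gamma|)^3\,\omega_\gamma<\infty,\qquad\omega_\gamma=\frac{\gamma!}{|\gamma|!}\,\epsilon^{|\gamma|+\gamma_n}.$$

Since $\gamma!/|\gamma|!\ge n^{-|\gamma|}$, these series converge for $\max_i|x_i|<\epsilon^2/n$. Also $\omega_{\gamma+\gamma'}\le\omega_\gamma\omega_{\gamma'}$.

Let $J$ be integration in $x_n$ from $0$, so that $\partial_nJ$ is the identity and $J$ commutes with $\partial_i$ for $i<n$. Evaluation on monomials gives the operator bounds

$$\|x_i\,\cdot\|\le8\epsilon\quad(i\le n),\qquad\|J\|\le8\epsilon^2,\qquad\|\partial_iJ\|\le\epsilon\quad(i<n).\tag{3.2}$$

Differentiating a homogeneous polynomial $v$ of degree $k$ multiplies $\sum|v_\gamma|\omega_\gamma$ by at most $k\epsilon^{-2}$. So if $u,v$ are homogeneous of degrees $j\ge k$, then

$$\|u\,\partial^\beta v\|\le8\epsilon^{-6}\|u\|\,\|v\|\qquad(|\beta|\le3).\tag{3.3}$$

Let $A$ be the space of polynomials in $z$ of degree at most three, and let $\mathcal B=\mathcal A\otimes(A\oplus A)$, normed by the sum of the norms of the coefficients. An element $B=(U,U')$ of $\mathcal B$ defines the kernel

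$$[B](x,y)=U(x,z)+U'(y,z).$$

The coefficients of $U$ are evaluated at $x$, and those of $U'$ at $y$. Allowing both points is what prevents a loss of derivatives.

**Proposition 4.** *For sufficiently small $\epsilon$, there are a bounded linear map $R:\mathcal B\to\mathcal A^{2N+2}$ and a bounded bilinear map $\Pi:\mathcal A\times\mathcal A\to\mathcal B$ such that*

$$\mathcal L(RB)\equiv[B],\qquad[\Pi(u,v)]\equiv u\otimes v.$$

**Proof.** Write $\zeta=\sum_iz_i\partial_i$, with $z$ treated as a constant, and consider

$$\begin{aligned}
B_0(w)&=(w,\ -w),\\
B_1(w)&=(w,\ -w-\zeta w),\\
B_2(w)&=(w-\tfrac12\zeta w,\ -w-\tfrac12\zeta w),\\
B_3(w)&=(w-\tfrac13\zeta w,\ -w-\tfrac23\zeta w-\tfrac16\zeta^2w).
\end{aligned}$$

Taylor expansion at $y$ shows that $[B_j(w)]=O(|z|^{j+1})$. For $j=2,3$, this amounts to the Padé relations $e^t(1-\frac t2)=1+\frac t2+O(t^3)$ and $e^t(1-\frac t3)=1+\frac{2t}3+\frac{t^2}6+O(t^4)$. Consequently,

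$$[z^\gamma B_j(w)]\equiv0\qquad\text{for }|\gamma|=3-j.\tag{3.4}$$

For $j=0,1,2,3$, substitute respectively $w=u,\ Ju,\ Ju,\ J^2u$, with $u\in\mathcal A$. By equation 3.2, in operator norm,

$$\zeta J=z_n+O(\epsilon),\qquad\zeta^2J^2=z_n^2+O(\epsilon),\qquad J,\ J^2,\ \zeta J^2=O(\epsilon).$$

Each expression $z^\gamma B_j(w)$ thus becomes a bounded operator $\mathcal A\to\mathcal B$ that differs by $O(\epsilon)$ from multiplication by a constant vector of $A\oplus A$. Up to nonzero factors, these vectors are

$$(z^\gamma,-z^\gamma)\ \ (|\gamma|=3),\qquad(0,z_nz^\gamma)\ \ (|\gamma|=2),\qquad(z_iz_n,z_iz_n)\ \ (i\le n),\qquad(0,z_n^2).\tag{3.5}$$

Next, $u\otimes h_a$ and $f_a\otimes v$ are the kernels of the elements $(u(x)h_a(x-z),0)$ and $(0,v(y)f_a(y+z))$ of $\mathcal B$. As operators on $u$ and $v$, these differ by $O(\epsilon)$ from multiplication by

$$(h_a(-z),0)\qquad\text{and}\qquad(0,f_a(z)).\tag{3.6}$$

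We claim that the vectors 3.5 and 3.6 span $A\oplus A$. Levels 0 to 2 give both $(p,0)$ and $(0,p)$ whenever $p$ is constant, linear, or a quadratic form in $z'=(z_1,\dots,z_m)$. For $i<n$, level 3 gives $(z_iz_n,0)$, and then 3.5 gives $(0,z_iz_n)$. Both $(z_n^2,0)$ and $(0,z_n^2)$ come from 3.5. For cubic $p$, the vectors $(p,0)$ and $(0,p)$ agree modulo 3.5. The cubic multiples of $z_n$ occur in 3.5, and the cubic forms in $z'$ are spanned on level 3. This proves the claim.

Select a basis from these vectors. The sum of the corresponding operators maps $\mathcal A^{2\dim A}$ to $\mathcal B$. It differs by $O(\epsilon)$ from an invertible constant matrix that does not depend on $\epsilon$, so it is invertible for small $\epsilon$. Apply its inverse to $B$, discard the components belonging to 3.5, and set to zero those $u_a,v_a$ that were not selected. By equation 3.4, the result $RB$ satisfies $\mathcal L(RB)\equiv[B]$.

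To define $\Pi$, let $u_{(j)}$ and $v_{(k)}$ be the homogeneous parts of $u$ and $v$. In each product $u_{(j)}(x)v_{(k)}(y)$, expand the factor of lower degree at the other point:

$$\Pi(u,v)=\left(\sum_{k\le j}\sum_{|\beta|\le3}u_{(j)}\,\partial^\beta v_{(k)}\frac{(-z)^\beta}{\beta!},\ \ \sum_{j<k}\sum_{|\beta|\le3}v_{(k)}\,\partial^\beta u_{(j)}\frac{z^\beta}{\beta!}\right).$$

This is bounded by equation 3.3. The series $\sum u_{(j)}(x)v_{(k)}(y)$ converges absolutely and uniformly on a complex neighborhood of the origin, so it may be expanded term by term. Hence $[\Pi(u,v)]\equiv u\otimes v$. ◇

**Remark 3.2.1.** The map $\Pi$ is a power series version of the paraproduct of Bony (1981). For isometric embeddings, the idea of rewriting the quadratic term so that an ordinary fixed-point argument applies is due to Günther (1989); see also Hörmander (1990).

**3.3 The Least Local Dimension.** We can now prove the first main result.

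**Proposition 5.** *Every point of a real analytic statistical manifold of dimension $n$ has a neighborhood with a real analytic convex representation of dimension $N_0(n)=\lceil\frac12\binom{n+3}3\rceil-1$. No smaller dimension has this property, even if smooth representations are allowed.*

**Proof.** The second assertion is proposition 2. For the first, choose analytic coordinates centered at the point with $g_{ij}(0)=\delta_{ij}$, and let $K$ be the right-hand side of equation 2.3. Fix $\epsilon$ as in proposition 4. By analyticity, for small $t>0$,

$$K_t(x,y):=t^{-2}K(tx,ty)=\tfrac12|z|^2+[E_t],\qquad E_t\in\mathcal B,\qquad\lim_{t\to0}\|E_t\|=0.$$

Let $\lambda>1$, and give the indices on levels 1, 2, 3 the weights $\lambda_a=\lambda^7,\lambda^3,\lambda$, respectively. For $W=(u_a,v_a)\in\mathcal A^{2N+2}$, consider

$$F(W)=u_0\otimes1+1\otimes v_0+\sum_{a=1}^N\lambda_a\Big(f_a+\frac{u_a}{\lambda_a}\Big)\otimes\Big(h_a+\frac{v_a}{\lambda_a}\Big).\tag{3.7}$$

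Multiplying out gives

$$F(W)\equiv\lambda^7P_1+\lambda^3P_2+\lambda P_3+\mathcal L(W)+[Q(W)],\qquad Q(W)=\sum_{a=1}^N\frac{\Pi(u_a,v_a)}{\lambda_a}.$$

Put $\overline W=\lambda^7W_1+\lambda^3W_2+\lambda W_3$. By equation 3.1,

$$F(\overline W+X)\equiv-\tfrac12\lambda^7|z|^2+\mathcal L(X)+[Q(\overline W+X)].$$

Therefore $F(\overline W+X)\equiv-\lambda^7K_t$ as soon as

$$X=-R\big(Q(\overline W+X)+\lambda^7E_t\big).\tag{3.8}$$

Let $\|X\|\le1$. Since $W_j$ vanishes on levels $\ge j$, the components of $\overline W+X$ on levels 1, 2, 3 are $O(\lambda^3)$, $O(\lambda)$, $O(1)$, respectively. Level 0 does not enter $Q$. Hence

$$\|Q(\overline W+X)\|=O(\lambda^{6-7}+\lambda^{2-3}+\lambda^{-1})=O(\lambda^{-1}),$$

and the Lipschitz constant of $X\mapsto Q(\overline W+X)$ on the unit ball is $O(\lambda^{-4}+\lambda^{-2}+\lambda^{-1})$. Choose first $\lambda$ large and then $t$ small. The right-hand side of equation 3.8 is then a contraction of the closed unit ball into itself, and it has a fixed point $X$. It follows that

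$$K(x,y)\equiv-t^2\lambda^{-7}F(\overline W+X)(x/t,\,y/t).$$

By equation 3.7, this is an analytic solution of equation 2.4 with $N=N_0(n)$. Proposition 1 completes the proof. ◇

**Remark 3.3.1.** Every dually flat space is locally given by equation 1.3 with $\alpha=1$. Thus $N_0(n)$ is the least $N$ such that every analytic statistical $n$-manifold is locally a statistical submanifold of some $N$-dimensional dually flat space. For surfaces this number is 4, and for three-dimensional manifolds it is 9.

## 4 Global Representation of Smooth Statistical Manifolds

For a global result, two things are needed. Equation 2.4 must be solved on all of $M$ (proposition 6), and the solution must come from a function that is convex on all of $\mathbf R^N$ (proposition 7).

We use the implicit function theorem of Nash and Gromov (Gromov, 1986, section 2.3.2) in the following form. Let $\mathcal F$ be a smooth, possibly nonlinear, differential operator between sections of vector bundles over $M$, where $M$ need not be compact. Let $\Omega$ be an open set of jets of some fixed order. Suppose that, at sections whose jets lie in $\Omega$, the linearization of $\mathcal F$ has a right inverse that is a linear differential operator whose coefficients are smooth functions on $\Omega$. Let $s_0$ be a smooth section with jets in $\Omega$. Then, for some finite $k$, every smooth section in a fine $C^k$-neighborhood of $\mathcal F(s_0)$ is the image under $\mathcal F$ of a smooth section. A fine $C^k$-neighborhood is specified by bounding the difference of $k$-jets by a positive continuous function on $M$.

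**4.1 Kernels of Finite Rank.** Put $d=2n+1$. By Whitney's theorem and stereographic projection, there is an embedding $e$ of $M$ into the unit sphere of $\mathbf R^d$. Fix pairs $(\ell_a,\ell_a')$ as in proposition 3, part ii. Their number is $c=\lceil\frac12\binom{n+2}3\rceil+n(n+1)$. Write $p_a=\ell_a^3$ and $q_a=\ell_a^2\ell_a'$.

**Proposition 6.** *Every kernel $K$ on $M$ is equivalent under $\equiv$ to a sum of $c+4\binom{d+2}2$ products $f\otimes h$ of smooth functions.*

**Proof.** Let $e_b$ be the $\binom{d+2}2$ monomials of degree at most two in the components of $e$. Call a kernel *$e$-quadratic* if it has the form

$$\Lambda(Y)=\sum_b(e_b\otimes Y_b+Y_b'\otimes e_b)$$

with smooth functions $Y=(Y_b,Y_b')$. The same term will be used for other maps into $\mathbf R^d$. We identify a field $Z$ of cubic forms with the class of the kernel $Z_y(z)$. This class does not depend on the chart, and it changes sign when $x$ and $y$ are exchanged.

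*Step 1: Reduction to cubic forms.* Since $e$ is an immersion, the 2-jets of the $e_b$ span all 2-jets at each point. Using a smooth right inverse of this bundle surjection, we can write any kernel as

$$P\equiv C(P)+\sum_be_b\otimes C_b(P),$$

where the cubic field $C(P)$ and the functions $C_b(P)$ depend pointwise linearly on the class of $P$. Apply this to a product, and then again with $x$ and $y$ exchanged. We obtain linear differential operators $\mathsf D,\mathsf D_b$ of order at most three such that

$$u\otimes v\equiv v\,\mathsf Du+\sum_be_b\otimes(v\,\mathsf D_bu)\equiv-u\,\mathsf Dv+\sum_b(u\,\mathsf D_bv)\otimes e_b.\tag{4.1}$$

*Step 2: The perturbation.* Let $R$ denote a field of linear maps from cubic forms to $\mathbf R^{2c}$. Define

$$\mathcal F(R,Z,Y)=\Big(R,\ Z+\sum_{a=1}^cu_a\otimes v_a+\Lambda(Y)\Big),\qquad(u,v)=RZ,$$

where the second entry is taken modulo $\equiv$. This is a differential operator of order three. By equation 4.1, its linearization takes a prescribed value $(\dot R,\dot K)$ provided that

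$$\dot Z+\sum_a(\dot v_a\mathsf Du_a-\dot u_a\mathsf Dv_a)=C(\dot K),\qquad(\dot u,\dot v)=R\dot Z+\dot RZ,$$

$$\dot Y_b=C_b(\dot K)-\sum_a\dot v_a\mathsf D_bu_a,\qquad\dot Y_b'=-\sum_a\dot u_a\mathsf D_bv_a.$$

The first line is a square system of linear algebraic equations for $\dot Z$. Its matrix depends smoothly on the 3-jet of $(R,Z)$ and is the identity when $R=0$. Let $\Omega$ be the set of jets where this matrix is invertible. Over $\Omega$, the formulas give a right inverse of order zero.

The section $R=0$, $Z=C(K)$, $Y_b=C_b(K)$, $Y_b'=0$ has its jets in $\Omega$ and is mapped to $(0,K)$. By the implicit function theorem, there is a fine $C^k$-neighborhood $\mathcal U$ of zero such that, for every smooth $R\in\mathcal U$, there are smooth $Z,Y$ with

$$K\equiv Z+\sum_au_a\otimes v_a+\Lambda(Y),\qquad(u,v)=RZ.\tag{4.2}$$

*Step 3: Choice of $R$.* For an injective linear map $H:T_xM\to\mathbf R^d$, put

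$$\mathcal M_H(u,v)=\sum_a(v_ap_a-u_aq_a)\circ H.$$

By proposition 3, $\mathcal M_H$ maps $\mathbf R^{2c}$ onto the cubic forms on $T_xM$. We construct an immersion $\iota:M\to\mathbf R^d$ such that $\mathcal M_{d\iota}$ has a right inverse in $\mathcal U$.

Give $M$ the metric induced by $e$. Take $\iota=\mu^{-s}e$, where the positive function $\mu$ and the integer $s$ are to be chosen. Then $d\iota=\mu^{-s}H$ with $H=de-s\,e\,d\mu/\mu$. Since $e$ is orthogonal to the image of $de$, the map $H$ does not decrease lengths. So $H=OV$, with $O$ isometric and $V$ symmetric with eigenvalues at least one. Composition with $V$ does not decrease the norm of a cubic form, and the isometric maps $\mathbf R^n\to\mathbf R^d$ form a compact set. Hence $\mathcal M_H\mathcal M_H^{\mathsf T}$ has a positive lower bound that is independent of $x$, $\mu$, and $s$. A right inverse of $\mathcal M_{d\iota}$ is

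$$R=\mu^{3s}\mathcal M_H^{\mathsf T}(\mathcal M_H\mathcal M_H^{\mathsf T})^{-1}.$$

Cover $M$ by a locally finite family of compact coordinate sets. Suppose that on one of them, $\mu$ and its derivatives through order $k+1$ are bounded by one. There the derivatives of $H$ through order $k$ are $O(\mu^{-k-1})$. By the product rule and the lower bound just obtained, the derivatives of $R$ through order $k$ are $O(\mu^{3s-\kappa})$, where $\kappa$ depends only on $k$. The implied constants depend on the coordinate set and on $s$, but not on $\mu$.

Fix $s$ with $3s>\kappa$. Take $\mu=\sum_\nu c_\nu\chi_\nu$, where $\{\chi_\nu\}$ is a locally finite partition of unity with compact supports. If the constants $c_\nu>0$ are small enough, then $R\in\mathcal U$.

*Step 4: Assembly.* Take $Z,Y,u,v$ from equation 4.2 for this $R$. By equation 2.6, each $(p_a\circ\iota)\otimes(q_a\circ\iota)$ is equivalent to an $\iota$-quadratic kernel. The difference $p_a(\iota(x))-p_a(\iota(x)-\iota(y))$ has degree at most two in $\iota(x)$, and the same holds for $q_a$ with $x$ and $y$ exchanged. So, up to $\iota$-quadratic kernels,

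$$(p_a\circ\iota)\otimes v_a\equiv v_a\,p_a\circ d\iota,\qquad u_a\otimes(q_a\circ\iota)\equiv-u_a\,q_a\circ d\iota.$$

The sum of these terms over $a$ is $\mathcal M_{d\iota}RZ=Z$. Equation 4.2 becomes

$$K\equiv\sum_{a=1}^c(p_a\circ\iota+u_a)\otimes(q_a\circ\iota+v_a)+(\text{an }e\text{-quadratic kernel})+(\text{an }\iota\text{-quadratic kernel}).$$

Each of the last two terms is a sum of $2\binom{d+2}2$ products. ◇

**4.2 A Global Convex Function.** It remains to make the kernel positive off the diagonal and to extend it to a convex function. Extension problems of this kind were treated for compact submanifolds by Ghomi (2001). The smoothing in the last step below is the method of Richberg (1968).

**Proposition 7.** *Let $\{M,g,\Gamma,\Gamma^*\}$ be any smooth statistical manifold of dimension $n$, and let $N=N_1(n)$. There are a proper embedding $\rho:M\to\mathbf R^N$ and a smooth function $\Phi:\mathbf R^N\to\mathbf R$ with everywhere positive definite Hessian such that, for every $\alpha\in\mathbf R$, the function $\mathcal D^{(\alpha)}_{\Phi,\rho}$ is positive off the diagonal of $M\times M$ and induces $\{M,g,\Gamma^{(\alpha)},\Gamma^{(-\alpha)}\}$.*

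**Proof.** *Step 1: Positivity.* Let $K$ satisfy equation 2.3, and take $P=\sum_af_a\otimes h_a\equiv K$ from proposition 6. Since $g$ is positive definite, the diagonal has an open neighborhood $U$ in which $P(x,y)>0$ for $x\ne y$.

Let $M_i$ be a compact exhaustion of $M$, with $M_0$ empty. Let $C_i$ bound $|P(x,y)|/|e(x)-e(y)|^4$ on $(M_i\times M_i)\setminus U$. Choose a smooth proper function $r\ge1+\sum_a(|f_a|+|h_a|)$ with $r^2>C_i$ on $M_i\setminus M_{i-1}$. Put $\sigma=re$ and

$$D(x,y)=P(x,y)+|\sigma(x)-\sigma(y)|^4.$$

Then $D\equiv K$. Moreover, $D>0$ off the diagonal, because

$$|\sigma(x)-\sigma(y)|^2=(r(x)-r(y))^2+r(x)r(y)|e(x)-e(y)|^2.$$

In $|\sigma(x)-\sigma(y)|^4$, the terms of bidegrees $(1,3)$, $(3,1)$, and $(2,2)$ in $(\sigma(x),\sigma(y))$ are sums of $d$, $d$, and $\binom{d+1}2$ products, respectively. Thus

$$D(x,y)=r(x)^4+r(y)^4-\langle\rho(x),\tau(y)\rangle,\qquad|\rho|+|\tau|=O(r^3),\tag{4.3}$$

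where the number of components is

$$c+4\binom{d+2}2+2d+\binom{d+1}2=N_1(n).$$

The components of $\sigma$ are among those of $\rho$, so $\rho$ is a proper embedding.

*Step 2: Extension.* Let $\theta(\xi)=\sqrt{1+|\xi|^2}-1$, a function with positive definite Hessian. For $y$ in a compact set and all $x\ne y$, the ratio $D(x,y)/\theta(\rho(x)-\rho(y))$ has a positive lower bound. This follows from $g>0$ near the diagonal, from equation 4.3 where $r(x)$ is large, and from compactness elsewhere. Hence there is a smooth function $0<\eta\le1$ on $M$ with $\eta(y)\theta(\rho(x)-\rho(y))\le\frac12D(x,y)$ for all $x,y$. Define

$$G_y(\xi)=\langle\xi,\tau(y)\rangle-r(y)^4+\eta(y)\,\theta(\xi-\rho(y)),\qquad G=\sup_{y\in M}G_y.$$

By equation 4.3, for $\xi$ in a bounded set, the supremum may be restricted to a compact set of $y$. So $G$ is finite and *locally strongly convex*: on each ball, $G$ minus some positive multiple of $|\xi|^2$ is convex. Further,

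$$G_y(\rho(x))\le r(x)^4-\tfrac12D(x,y),$$

with equality at $y=x$. At $\xi=\rho(x)$, the maximizer $y=x$ is therefore unique and nondegenerate. By compactness and the ordinary implicit function theorem, the maximizer is unique and depends smoothly on $\xi$ nearby. Thus $G$ is smooth on an open set $V\supseteq\rho(M)$, and

$$G\circ\rho=r^4,\qquad\nabla G\circ\rho=\tau.\tag{4.4}$$

*Step 3: Smoothing.* Take a locally finite family of closed balls, disjoint from the closed set $\rho(M)$, such that the concentric open balls of half the radius cover $\mathbf R^N\setminus V$. We modify $G$ in these balls one after another.

Given a ball $B$, choose a smooth function $\chi$ equal to $1$ on the smaller ball and to $-1$ near $\partial B$. For small $\delta>0$, the function $G+\delta\chi$ is strongly convex near $B$. Mollification gives a smooth, strongly convex $G'$ near $B$ with $|G'-G-\delta\chi|<\delta/2$. Let $\vartheta$ be smooth and convex with $\vartheta(t)=|t|$ for $|t|\ge\delta/2$. On $B$, replace $G$ by

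$$\tfrac12\big(G+G'+\vartheta(G-G')\big).$$

As a function of the two values $G,G'$, this expression is convex, is nondecreasing in each, and commutes with adding the same number to both. It therefore preserves local strong convexity. The new function equals $G$ near $\partial B$, equals $G'$ on the smaller ball, and is smooth wherever $G$ was.

By local finiteness, the process stabilizes near each point. The result $\Phi$ is smooth, has positive definite Hessian, and still satisfies equation 4.4. By equation 2.2,

$$\mathcal D^{(1)}_{\Phi,\rho}(x,y)=D(x,y)-D(y,y)=D(x,y)\equiv K(x,y),$$

so $(\Phi,\rho)$ is a convex representation. Since $\rho$ is injective and $\Phi$ is strictly convex on all of $\mathbf R^N$, positivity for every real $\alpha$ follows from proposition 1 of Zhang (2004). ◇

**Corollary 1.** *For every $n$-dimensional manifold $M$, the least $N$ such that all smooth statistical structures on $M$ have a convex representation of dimension $N$ lies between $N_0(n)$ and $N_1(n)$. In particular, it is $n^3/12+O(n^2)$, uniformly in $M$.*

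**Proof.** The upper bound is proposition 7. Any finite jet of a statistical structure at a point extends to a structure on $M$ by a partition of unity, so proposition 2 gives the lower bound. ◇

**Remark 4.2.1.** Replacing $(\Phi,\rho)$ by $(\Phi^*,\tau)$, where $\Phi^*$ is the convex conjugate on $\nabla\Phi(\mathbf R^N)$, exchanges $\rho$ and $\tau$ in equation 2.1. Thus $\mathcal D^{(\alpha)}_{\Phi^*,\tau}$ induces the same structure as $\mathcal D^{(-\alpha)}_{\Phi,\rho}$. The biduality described by Zhang (2004, corollary 3) is therefore present on every statistical manifold, globally and with finite-dimensional representations.

## 5 General Discussion

The divergence $\mathcal D^{(\alpha)}_\Phi$ on $\mathbf R^n$ induces only structures whose $\pm1$-connections are flat. After composition with a finite-dimensional representation, it induces all statistical structures, and a single convex function serves for all $\alpha$. This article has found the cost of that generality. A statistical structure consists of $\binom{n+3}3-n-1$ functions, and a convex representation of dimension $N$ supplies $2N-n+1$. For local analytic representations, comparison of these two numbers is the only obstruction to representing every structure. Passing to smooth structures on arbitrary manifolds costs at most $O(n^2)$ further coordinates.

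Two questions are not settled here. The first is whether $N_0(n)$ suffices locally for structures that are smooth but not analytic; the bound on $\partial_iJ$ in equation 3.2 is specific to power series. The second is the exact global dimension. The quadratic term in $N_1(n)$ has not been optimized, and the true value may depend on the topology of $M$.
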